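\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\abs}[1]{\lVert #1\rVert}

\title{\LARGE Minimal Controller Order for Bearing-only Formation Tracking of Nonholonomic Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter determines how many auxiliary states a nonholonomic follower in dimension $d=2$ or $3$ needs in order to track leaders with an unknown nonzero constant velocity, using only bearings and no communication. The protocols considered are time-invariant, smooth in all their arguments including the desired bearings, and have continuously varying steady states. For local exponential stability of every infinitesimally bearing rigid target formation, the minimal number is exactly $d$. The bearing-only law of Tran and Kim therefore has optimal order. If a bound on the condition number of the distance-weighted bearing Laplacian is known, the minimal number is exactly $d-1$. If asymptotic stability is enough, it is exactly one. In three dimensions, both lower bounds for exponential stability come from the hairy ball theorem.
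\end{abstract}

\section{Introduction}
In bearing-only formation control, agents reach a prescribed pattern by measuring nothing but the directions to their neighbors \cite{ZZ}. When the pattern moves with leaders whose velocity is unknown and cannot be communicated, the controller of each follower needs memory. The memory has to reproduce the leaders' velocity. It also has to supply damping, since relative velocities are not measured.

Bearing-only tracking laws for several agent models were given in \cite{ZLD}, where the nonholonomic agents know the reference velocity. That velocity is estimated through communication in \cite{LWFW}, and integral-like terms replace the bearing rates for double integrators in \cite{Trinh}. Tran and Kim \cite{TK} obtained asymptotic tracking for nonholonomic agents without communication by giving each follower an auxiliary vector in $\R^d$. A vector of the same kind has recently been used to track moving beacons with a unicycle \cite{CDG}, and an auxiliary vector is combined with bearing rates for Euler--Lagrange agents in \cite{SLF}.

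It is natural to suspect that $d$ states are too many. The internal model principle \cite{FW} asks for $d$ integrators, but the heading already provides $d-1$ of them. Indeed, with position measurements, leader-following can be based on an estimate of the leader's forward speed \cite{PSS}. Compensator orders have been studied for generic decentralized linear plants \cite{RRW}, and limits of dynamic feedback for large lattices \cite{TMSB}. Topological obstructions are known for stabilizing a given set \cite{KK} and for pole shifting in parametrized families \cite{HS}. To our knowledge, however, the order needed for bearing-only tracking has not been determined.

This letter determines it for the smooth time-invariant protocols of Definition~\ref{def:protocol}; see Table~\ref{tab}. The main contribution is a lower bound: every such protocol with fewer than $d$ states fails to be exponentially stable for some leader velocity on some formation of at most five agents. The bearing-only law of \cite{TK} is shown to attain this bound. Secondly, exactly one state can be saved if the conditioning of the formation is bounded in advance. Thirdly, a single state suffices for asymptotic stability on all formations. The protocol achieving this involves a generic convex function, for which we give only an existence proof. In three dimensions the three requirements thus cost three, two and one states, respectively.

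\begin{table}[t]
\centering
\caption{Minimal number of auxiliary states per follower.}
\label{tab}
\begin{tabular}{llcc}
\hline
Local stability & Formations & $d=2$ & $d=3$\\
\hline
Exponential & all & 2 & 3\\
Exponential & condition number $\le\kappa$ & 1 & 2\\
Asymptotic & all & 1 & 1\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:pre} formulates the problem. Sections~\ref{sec:all}, \ref{sec:kappa} and \ref{sec:one} prove the three rows of Table~\ref{tab}. Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:pre}
\subsubsection*{Notation}
Throughout, $d\in\{2,3\}$, $\Sp^{d-1}$ is the unit sphere, and smooth means $C^\infty$. For a unit vector $\bm g$, let $\bm P_{\bm g}=\bm I-\bm g\bm g^\top$. We write $\bm x\parallel\bm g$ if $\bm P_{\bm g}\bm x=\bm 0$. For $\bm x\in\R^2$, $\bm x^\perp$ is its rotation by $\pi/2$. The hairy ball theorem states that every continuous tangent vector field on $\Sp^2$ has a zero \cite{Milnor}. An equilibrium of a smooth system is locally exponentially stable if and only if its Jacobian is Hurwitz \cite{Khalil}.

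\subsection{Target formations}
We use the setting of \cite{TK}. There are $n$ agents with an undirected sensing graph $\mc G=(\mc V,\mc E)$ and neighbor sets $\mc N_i$. At least two agents are leaders, and the other $n_f\ge1$ are followers. The target positions are $\bm p_i^*+\bm vt$ with a constant $\bm v\ne\bm 0$, and the leaders occupy theirs. Each follower obeys
\begin{equation}\label{eq:model}
\dot{\bm p}_i=u_i\bm h_i,\qquad \dot{\bm h}_i=\bm\omega_i\times\bm h_i,\qquad \bm h_i\in\Sp^{d-1}.
\end{equation}
Choosing $\bm\omega_i$ amounts to choosing any $\dot{\bm h}_i\perp\bm h_i$.

Let $\bm z_{ij}=\bm p_j-\bm p_i$ and $\bm g_{ij}=\bm z_{ij}/\abs{\bm z_{ij}}$. The desired distances and bearings are $\ell_{ij}=\abs{\bm p_j^*-\bm p_i^*}$ and $\bm g_{ij}^*=(\bm p_j^*-\bm p_i^*)/\ell_{ij}$. The errors $\bm\delta_i=\bm p_i-\bm p_i^*-\bm vt$ vanish for leaders, and $\bm\delta\in\R^{dn_f}$ stacks those of the followers. The augmented graph $\bar{\mc G}$ is $\mc G$ together with all edges between leaders. Every \emph{formation} below is required to satisfy the following.

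\begin{Assumption}\label{ass}
The points $\bm p_i^*$ are distinct and $(\bar{\mc G},\bm p^*)$ is infinitesimally bearing rigid. That is, if $\bm x_j-\bm x_i\parallel\bm g_{ij}^*$ on all edges of $\bar{\mc G}$, then $\bm x_i=\bm x_0+\alpha\bm p_i^*$ for some $\bm x_0\in\R^d$ and $\alpha\in\R$.
\end{Assumption}

Define the symmetric matrix $\bm L$, the follower block of the distance-weighted bearing Laplacian, by
\[
\bm\delta^\top\bm L\bm\delta=\sum_{\{i,j\}\in\mc E}\abs{\bm P_{\bm g_{ij}^*}(\bm\delta_i-\bm\delta_j)}^2/\ell_{ij}.
\]
It is positive definite, because $\bm x_0+\alpha\bm p_i^*$ vanishes at two leaders only if it vanishes identically. In particular, each follower has two nonparallel desired bearings. The \emph{condition number} of the formation is $\lambda_{\max}(\bm L)/\lambda_{\min}(\bm L)$. The vectors
\begin{equation}\label{eq:r}
\bm r_i=\sum_{j\in\mc N_i}(\bm g_{ij}-\bm g_{ij}^*)
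\end{equation}
satisfy $\bm r=-\bm L\bm\delta$ to first order.

A \emph{star} consists of one follower that senses all the leaders, with the agents distinct and not collinear. Attaching a vertex by two nonparallel edges preserves rigidity, so every star satisfies Assumption~\ref{ass}.

\subsection{Problem formulation}
Each follower lists its $N$ neighbors in an arbitrary fixed order. It measures the list $\gamma_i=(\bm g_{ij})_j$ and knows the list $\gamma_i^*=(\bm g_{ij}^*)_j$. It does not know $\bm v$, the distances, or which neighbors are leaders. Let $\Gamma_N\subset(\Sp^{d-1})^N$ be the open set of lists whose entries are not all parallel.

\begin{Definition}\label{def:protocol}
A \emph{protocol of order $m$} assigns to each $N\ge2$ a control law
\begin{equation}\label{eq:protocol}
u_i=U(\gamma_i,\bm q_i;\gamma_i^*),\qquad \dot{\bm q}_i=G(\gamma_i,\bm q_i;\gamma_i^*),
\end{equation}
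where $\bm q_i=(\bm h_i,\bm\xi_i)\in\Sp^{d-1}\times\R^m$ and $U,G$ are jointly smooth. It also assigns an \emph{operating point} $\bm q^*(\bm v;\gamma^*)=(\bm h^*,\bm\xi^*)$, continuous on $(\R^d\setminus\{\bm 0\})\times\Gamma_N$, such that
\begin{equation}\label{eq:op}
U(\gamma^*,\bm q^*;\gamma^*)\bm h^*=\bm v,\qquad G(\gamma^*,\bm q^*;\gamma^*)=\bm 0.
\end{equation}
The protocol is \emph{asymptotically (exponentially) stable} on a formation if, for every $\bm v\neq\bm 0$ and every ordering of the neighbors, the equilibrium $\bm\delta=\bm 0$, $\bm q_i=\bm q^*(\bm v;\gamma_i^*)$ is locally asymptotically (exponentially) stable.
\end{Definition}

\begin{Problem}
Find the least order of a protocol that is
(i) exponentially stable on all formations;
(ii) exponentially stable on all formations with condition number at most a given $\kappa\in[1,\infty)$;
(iii) asymptotically stable on all formations.
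\end{Problem}

We denote these orders by $m_{\exp}$, $m_\kappa$ and $m_{\rm as}$.

\begin{Remark}\label{rem:zero}
No gradient structure or symmetry is assumed in \eqref{eq:protocol}. A follower may drive backward, ignore neighbors, and schedule its gains on its heading, its state and all its desired bearings. No protocol has order zero, since by \eqref{eq:op} the two headings along a line could then produce only two velocities. A protocol can also be padded with states $\dot\xi=-\xi$, so excluding one order excludes all lower ones.
\end{Remark}

\section{Exponential Tracking on All Formations}\label{sec:all}
This section shows that $m_{\exp}=d$. We first verify that order $d$ suffices. We then show that a protocol of lower order always leaves some mode undamped.

\subsection{A protocol of order $d$}
The bearing-only law of \cite{TK}, with $k_1,k_2>0$, is
\begin{equation}\label{eq:TK}
\begin{cases}
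u_i=\bm h_i^\top(k_1\bm r_i+\bm\xi_i),\\
\dot{\bm\xi}_i=\bm h_i\bm h_i^\top\bm r_i-\bm P_{\bm h_i}\bm\xi_i,\\
\dot{\bm h}_i=k_2\bm P_{\bm h_i}(\bm r_i+\bm\xi_i).
\end{cases}
\end{equation}
It is a protocol of order $d$ with $\bm q^*=(\bm v/\abs{\bm v},\bm v)$.

\begin{Lemma}\label{lm:TK}
The protocol \eqref{eq:TK} is exponentially stable on every formation.
\end{Lemma}
\begin{proof}
Let $\bm h=\bm v/\abs{\bm v}$, let $\bm\eta_i\perp\bm h$ and $\bm\zeta_i$ be the variations of $\bm h_i$ and $\bm\xi_i$, and put $\bm e_i=\bm P_{\bm h}\bm\zeta_i-\abs{\bm v}\bm\eta_i$. With $\bm r=-\bm L\bm\delta$, the linearization is
\begin{gather*}
\dot{\bm\delta}_i=\bm h\bm h^\top(k_1\bm r_i+\bm\zeta_i)+\abs{\bm v}\bm\eta_i,\\
\dot{\bm\zeta}_i=\bm h\bm h^\top\bm r_i-\bm e_i,\qquad
\dot{\bm\eta}_i=k_2(\bm P_{\bm h}\bm r_i+\bm e_i).
\end{gather*}
The quadratic part of the Lyapunov function of \cite{TK},
\[
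V=\tfrac12\bm\delta^\top\bm L\bm\delta+\tfrac12\sum_i\Big(\abs{\bm\zeta_i}^2+\tfrac{\abs{\bm v}}{k_2}\abs{\bm\eta_i}^2\Big),
\]
satisfies $\dot V=-\sum_i\big(k_1(\bm h^\top\bm r_i)^2+\abs{\bm e_i}^2\big)$. If $\dot V\equiv0$, then $\bm h^\top\bm r_i=0$ and $\bm 0=\dot{\bm e}_i=-k_2\abs{\bm v}\bm P_{\bm h}\bm r_i$. Hence $\bm r\equiv\bm 0$ and $\bm\delta\equiv\bm 0$. From $\dot{\bm\delta}_i=\bm e_i=\bm 0$ we get $\bm\eta_i=\bm\zeta_i=\bm 0$. By LaSalle's principle the linearization is asymptotically stable, hence Hurwitz.
\end{proof}

\subsection{Linearization of low-order protocols}
Let $\bm J$ denote the closed-loop Jacobian at the equilibrium, and let $\bm y_{ij}=(\bm\delta_i-\bm\delta_j)/\ell_{ij}$. Below, the neighbors of follower $i$ are indexed by their places in its list.

\begin{Lemma}\label{lm:form}
Let a protocol of order $m\in\{1,2\}$ be exponentially stable on a formation in which follower $i$ has the list $\gamma^*=(\bm g_1,\dots,\bm g_N)$. In suitable linear coordinates $(\bm w_i,\chi_i)\in\R^d\times\R^{m-1}$ for the variation of $\bm q_i$, the linearized equations of this follower are
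\begin{equation}\label{eq:form0}
\begin{cases}
\dot{\bm\delta}_i=\bm w_i+\bm h^*\sum_j\bm c_j^\top\bm y_{ij},\\
\dot{\bm w}_i=\bm\beta\chi_i-\sum_j\tilde{\bm A}_j\bm y_{ij},\\
\dot\chi_i=-a\chi_i+\sum_j\bm f_j^\top\bm y_{ij},
\end{cases}
\end{equation}
where $\chi_i$ is absent if $m=1$. The coefficients are smooth functions of $(\bm v,\gamma^*)$ alone, and $\bm c_j^\top$, $\bm f_j^\top$ and $\tilde{\bm A}_j$ annihilate $\bm g_j$.
\end{Lemma}
\begin{proof}
In a chart at $\bm q^*$, let $X(\bm q)=U(\gamma^*,\bm q;\gamma^*)\bm h$ and $Y(\bm q)=G(\gamma^*,\bm q;\gamma^*)$. A vector in $\ker DX\cap\ker DY$, extended by zeros, lies in $\ker\bm J=\{\bm 0\}$. Thus $(\bm q,\gamma^*)\mapsto(X,Y,\gamma^*)$ is an immersion at the operating point and has a smooth local left inverse. By \eqref{eq:op} and continuity, $\bm q^*$ is locally obtained by applying this inverse to $(\bm v,\bm 0,\gamma^*)$, so $\bm q^*$ is smooth. Differentiating \eqref{eq:op} gives
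\begin{equation}\label{eq:im}
DX\,D_{\bm v}\bm q^*=\bm I,\qquad DY\,D_{\bm v}\bm q^*=\bm 0.
\end{equation}
Hence the tangent space is the direct sum of the range of $D_{\bm v}\bm q^*$ and of $\ker DX$, and the latter has dimension $m-1$.

We have $dX=\bm h^*dU+U\,d\bm h$ with $U\ne0$ and $d\bm h\perp\bm h^*$. So $\ker DX$ is given by $d\bm h=\bm 0$ and $\nabla_{\bm\xi}U^\top d\bm\xi=0$. For $m=2$ this forces $\nabla_{\bm\xi}U\neq\bm 0$, and the kernel is spanned by $\bm o=(\bm 0,(\nabla_{\bm\xi}U)^\perp)$. Write the variation of $\bm q_i$ as $D_{\bm v}\bm q^*\bm w_i+\bm o\chi_i$, omitting the last term if $m=1$. The variation of $\bm g_{ij}$ is $-\bm P_{\bm g_j}\bm y_{ij}$, and it enters $\dot{\bm\delta}_i$ only through the scalar $u_i$. Together with \eqref{eq:im}, this gives \eqref{eq:form0}.
\end{proof}

If $m=2$ and $a\ne0$, replace $\bm w_i$ by $\bm w_i+\bm\beta\chi_i/a$. With $\bm b=-\bm\beta/a$ and $\bm A_j=\tilde{\bm A}_j+\bm b\bm f_j^\top$, we obtain
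\begin{equation}\label{eq:form}
\begin{cases}
\dot{\bm\delta}_i=\bm w_i+\bm b\chi_i+\bm h^*\sum_j\bm c_j^\top\bm y_{ij},\\
\dot{\bm w}_i=-\sum_j\bm A_j\bm y_{ij},\\
\dot\chi_i=-a\chi_i+\sum_j\bm f_j^\top\bm y_{ij},
\end{cases}
\end{equation}
where $\bm A_j\bm g_j=\bm 0$. For $m=1$ the same form holds with $\bm b=\bm 0$ and $\bm A_j=\tilde{\bm A}_j$. Stacking the second equations as $\dot{\bm w}=-\bm K\bm\delta$ defines the \emph{stiffness matrix} $\bm K$, which need not be symmetric. For a star with distances $\ell_j$, we have $\bm K=\sum_j\bm A_j/\ell_j$.

\begin{Lemma}\label{lm:undamped}
If the linearization on a star has the form \eqref{eq:form} with $\bm K\bm h^*\parallel\bm h^*$ and $\bm b\parallel\bm h^*$, then $\bm J$ is not Hurwitz.
\end{Lemma}
\begin{proof}
Let $\bm P=\bm P_{\bm h^*}$. Since $\bm P\bm K=\bm P\bm K\bm P$, the lateral variables obey the closed system
\[
\tfrac{d}{dt}\bm P\bm\delta=\bm P\bm w,\qquad \tfrac{d}{dt}\bm P\bm w=-\bm P\bm K(\bm P\bm\delta).
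\]
Its matrix has trace zero, and its eigenvalues are eigenvalues of $\bm J$.
\end{proof}

\subsection{Lower bound}
We seek a star and a heading to which Lemma~\ref{lm:undamped} applies. Two consequences of the follower's lack of information are needed. The first comes from the unknown scale.

\begin{Lemma}\label{lm:real}
Suppose that a protocol of order $d-1$ is exponentially stable on all formations. If $d=3$, then $a\ne0$ for all $(\bm v,\gamma^*)$. In both dimensions, all eigenvalues of $\bm K$ are real and positive, for every formation and every $\bm v\ne\bm 0$.
\end{Lemma}
\begin{proof}
Dilating a formation by $1/\rho$ changes no list $\gamma_i^*$. It multiplies the $\bm\delta$-columns of the Jacobian by $\rho$. The resulting matrix $\bm J_\rho$ is Hurwitz for all $\rho>0$, and we let $\rho\to0$.

Let $d=3$, take a star with the list $\gamma^*$, and suppose $a=0$. The matrix $\bm J_\rho$ is $7\times7$, and $\bm J_0$ is nilpotent by \eqref{eq:form0}. So $\operatorname{tr}\bm J_\rho$ and $\operatorname{tr}\bm J_\rho^2$ are $O(\rho)$. The real parts of the eigenvalues $\lambda_k$ are all negative, so each is $O(\rho)$. Therefore
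\[
\textstyle\sum_k(\operatorname{Im}\lambda_k)^2=\sum_k(\operatorname{Re}\lambda_k)^2-\operatorname{tr}\bm J_\rho^2=O(\rho).
\]
All seven eigenvalues are thus $O(\sqrt\rho)$, and at least one is real and hence $O(\rho)$. This gives $\det\bm J_\rho=O(\rho^4)$, which contradicts $\det\bm J_\rho=\rho^3\det\bm J_1\ne0$.

Now take any formation. Every follower has the form \eqref{eq:form}. Eliminating $\chi_i$ and $\bm w_i$ shows that a number $s$ near zero is an eigenvalue of $\bm J_\rho$ exactly when
\[
\det\big(s^2\bm I+\rho\bm K-\rho s\,\bm C(s)\big)=0,
\]
where $\bm C$ is analytic near zero and independent of $\rho$. Taking $s=0$ gives $\det\bm K\ne0$. Put $s=\sqrt\rho\,\tau$ and divide the matrix by $\rho$. The determinant then converges locally uniformly to $\det(\tau^2\bm I+\bm K)$. If $\bm K$ had an eigenvalue outside $[0,\infty)$, this limit would have a root with $\operatorname{Re}\tau>0$. By Rouch\'e's theorem, $\bm J_\rho$ would be unstable for small $\rho$.
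\end{proof}

The second consequence is that a follower cannot ignore a neighbor that seems redundant, because it may be one of only two links to the leaders.

\begin{Lemma}\label{lm:simple}
Under the hypothesis of Lemma~\ref{lm:real}, let $\gamma^*=(\bm g_1,\dots,\bm g_d)$ with $\bm g_1,\bm g_2$ not parallel. Then zero is an algebraically simple eigenvalue of $\bm A_d$ for every $\bm v\ne\bm 0$.
\end{Lemma}
\begin{proof}
We construct formations depending on $\mu>1$. In each, a follower at the origin has the list $\gamma^*$, and its $d$-th neighbor is a leader at $\bm g_d/\mu$ that no other follower senses. No follower's list will depend on $\mu$. Hence
\[
\bm K(\mu)=\bm K_0+\mu\bm K_1,
\]
where the only possibly nonzero block of $\bm K_1$ is the diagonal block $\bm A_d$. We also arrange that $\dim\ker\bm K_0\ge d-1$.

For $d=2$, take the star whose other leader is at $\bm g_1$. Then $\bm K_0=\bm A_1$ annihilates $\bm g_1$.

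For $d=3$, place three mutually adjacent followers at $\bm 0$, $\bm g_1$ and $\bm g_2$. Choose $k\in\{1,2\}$ with $\bm g_k$ not parallel to $\bm g_3$. Place a second leader at an unoccupied point $\bm x\notin\operatorname{span}(\bm g_k,\bm g_3)$, sensed only by the follower at $\bm g_k$. The augmented graph contains the cycle $\bm 0,\bm g_k,\bm x,\bm g_3/\mu$. Its four edge vectors span $\R^3$, so their only linear relation, up to a factor, is that they sum to zero. A bearing-preserving infinitesimal motion must therefore scale all four equally, and the cycle is rigid. The remaining follower is attached by two nonparallel edges, so Assumption~\ref{ass} holds.

The translations and scalings of the follower triangle form a space of dimension four. Requiring the follower at $\bm g_k$ to move parallel to $\bm x-\bm g_k$ imposes two linear conditions. The remaining motions satisfy $\bm y_{ij}\parallel\bm g_{ij}^*$ on every edge that contributes to $\bm K_0$. Thus $\dim\ker\bm K_0\ge2$.

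In either dimension, let $E_k(\mu)$, $0\le k\le dn_f$, be the $k$-th elementary symmetric function of the eigenvalues of $\bm K(\mu)$. It is a polynomial of some degree $\nu_k\le k$. By Lemma~\ref{lm:real} and Newton's inequalities, $E_k>0$ and $E_k^2\ge E_{k-1}E_{k+1}$ for $\mu>1$. Letting $\mu\to\infty$ shows that the integers $\nu_k-\nu_{k-1}$ are nonincreasing in $k$.

Suppose that $\nu_{d-1}<d-1$. Since $\nu_0=0$, we get $\nu_{d-1}-\nu_{d-2}\le0$. All later increments are then nonpositive, so $\deg\det\bm K(\mu)<d-1$. This is impossible, because $\det\bm K(\mu)$ is nonzero and, by the bound on $\ker\bm K_0$, divisible by $\mu^{d-1}$.

So the coefficient of $\mu^{d-1}$ in $E_{d-1}$ is nonzero. This coefficient is the $(d-1)$-th elementary symmetric function of the eigenvalues of $\bm A_d$. As $\bm A_d\bm g_d=\bm 0$, the claim follows.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{thm:main}
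No protocol of order less than $d$ is exponentially stable on all formations. Consequently $m_{\exp}=d$, and \eqref{eq:TK} has minimal order.
\end{Theorem}
\begin{proof}
By Remark~\ref{rem:zero} and Lemma~\ref{lm:TK}, it suffices to exclude order $d-1$. Suppose that such a protocol exists. Fix orthogonal unit vectors $\bm g_1,\bm g_2$. Consider the list $(\bm g_1,\bm g_2)$ if $d=2$, and the lists $(\bm g_1,\bm g_2,\bm g)$ with $\bm g\in\Sp^2$ if $d=3$. By \eqref{eq:op}, $\bm h^*=\pm\bm v/\abs{\bm v}$, and by connectedness the sign is constant. For $\bm h\in\Sp^{d-1}$, take $\bm v=\pm\bm h$ with this sign, so that $\bm h^*=\bm h$. The coefficients in \eqref{eq:form} become smooth functions of $\bm h$, and also of $\bm g$ when $d=3$.

\emph{Case $d=2$.} The star with distances $(1/\varepsilon,1)$ has $\bm K_\varepsilon=\varepsilon\bm A_1+\bm A_2$. Let $\varphi_\varepsilon(\bm h)=\det[\bm h,\bm K_\varepsilon(\bm h)\bm h]$. Since $\bm A_2\bm g_2=\bm 0$, we can write $\bm A_2=\bm k(\bm h)(\bm g_2^\perp)^\top$, so that
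\[
\varphi_0(\bm h)=(\bm h^\top\bm g_2^\perp)\det[\bm h,\bm k(\bm h)].
\]
At $\bm h=\bm g_2$ the last factor equals $\operatorname{tr}\bm A_2$, which is nonzero by Lemma~\ref{lm:simple}. Hence $\varphi_0$ changes sign at $\bm g_2$. For small $\varepsilon>0$, the function $\varphi_\varepsilon$ also takes both signs and so has a zero. There $\bm K_\varepsilon\bm h\parallel\bm h$, and Lemma~\ref{lm:undamped} gives a contradiction.

\emph{Case $d=3$.} For $0<\varepsilon<1$, the star with distances $(1/\varepsilon,1/\varepsilon,1)$ has $\bm K_\varepsilon=\varepsilon(\bm A_1+\bm A_2)+\bm A_3$. Define
\[
\Psi_\varepsilon(\bm g,\bm h)=\bm P_{\bm h}\bm K_\varepsilon(\bm g,\bm h)\bm h\in T_{\bm h}\Sp^2.
\]
The identity $\bm A_3(\bm g,\bm h)\bm g=\bm 0$ gives $\Psi_0(\bm h,\bm h)=\bm 0$. Differentiating that identity in $\bm g$ gives
\[
D_{\bm g}\Psi_0(\bm h,\bm h)\bm\eta=-\bm P_{\bm h}\bm A_3(\bm h,\bm h)\bm\eta,\qquad \bm\eta\in T_{\bm h}\Sp^2.
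\]
With respect to $\R\bm h\oplus T_{\bm h}\Sp^2$, the matrix $\bm A_3(\bm h,\bm h)$ is block triangular, with diagonal blocks $0$ and $\bm P_{\bm h}\bm A_3|_{T_{\bm h}\Sp^2}$. The second block is invertible by Lemma~\ref{lm:simple}.

The implicit function theorem therefore applies at every point of the compact diagonal $\bm g=\bm h$, and the local solutions agree by uniqueness. For a sufficiently small $\varepsilon>0$, we obtain a continuous map $\bm g_\varepsilon:\Sp^2\to\Sp^2$ such that
\[
\bm K_\varepsilon(\bm g_\varepsilon(\bm h),\bm h)\bm h\parallel\bm h\quad\text{for all }\bm h\in\Sp^2.
\]
Now $\bm h\mapsto\bm P_{\bm h}\bm b(\bm g_\varepsilon(\bm h),\bm h)$ is a continuous tangent vector field on $\Sp^2$, so it vanishes at some $\bm h$. For this heading and the star with third bearing $\bm g_\varepsilon(\bm h)$, both conditions of Lemma~\ref{lm:undamped} hold. This is a contradiction.
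\end{proof}

\begin{Remark}
The proof uses stability only on formations of three agents if $d=2$, and of four or five agents if $d=3$. The failure is also quantitative. Let $\bm x$ be the full state error in a chart, and let $\bm\psi^\top\bm J=\lambda\bm\psi^\top$ with $\bm\psi\neq\bm 0$ and $\operatorname{Re}\lambda\ge0$. Then $\frac{d}{dt}(e^{-\lambda t}\bm\psi^\top\bm x)=O(\abs{\bm x}^2)$. Hence there is $c>0$ such that every solution that stays near the equilibrium and converges to it satisfies
\[
\textstyle\int_0^\infty\abs{\bm x}^2dt\ge c\,|\bm\psi^\top\bm x(0)|.
\]
The worst-case integral square error is thus at least linear in a small initial error, whereas under \eqref{eq:TK} it is quadratic.
\end{Remark}

\section{Exponential Tracking under a Conditioning Bound}\label{sec:kappa}
The stars in the proof of Theorem~\ref{thm:main} have very unequal distances. This section shows that a bound $\kappa$ on the condition number saves exactly one state.

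\subsection{Proposed control protocols}
As in dynamic feedback linearization \cite{ODV}, we store a speed in the controller. With a scalar state $\sigma_i$, put $\hat{\bm v}_i=e^{\sigma_i}\bm h_i$. This identifies $\Sp^{d-1}\times\R$ with $\R^d\setminus\{\bm 0\}$. Any prescribed $\dot{\hat{\bm v}}_i$ is realized by
\begin{equation}\label{eq:polar}
\dot\sigma_i=e^{-\sigma_i}\bm h_i^\top\dot{\hat{\bm v}}_i,\qquad
\dot{\bm h}_i=e^{-\sigma_i}\bm P_{\bm h_i}\dot{\hat{\bm v}}_i.
\end{equation}
Let $\theta=1/(6\kappa)$. For $d=2$, we propose the order-one law
\begin{equation}\label{eq:law2}
u_i=\abs{\hat{\bm v}_i}+\bm h_i^\top\bm r_i,\qquad \dot{\hat{\bm v}}_i=\bm M(\bm h_i)\bm r_i,
\end{equation}
where $\bm M(\bm h)$ has the positive definite matrix $\left[\begin{smallmatrix}2/\theta&1\\1&\theta\end{smallmatrix}\right]$ in the basis $(\bm h,\bm h^\perp)$. Its off-diagonal entries turn lateral oscillations into longitudinal ones, which $u_i$ damps.

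For $d=3$, we propose the order-two law
\begin{equation}\label{eq:law3}
\begin{cases}
u_i=\abs{\hat{\bm v}_i},\\
\dot{\hat{\bm v}}_i=(\bm M+\bm b\bm b^\top)\bm r_i-\bm b\chi_i,\\
\dot\chi_i=-\chi_i+\bm b^\top\bm r_i,
\end{cases}
\end{equation}
with $\bm M=\operatorname{diag}(1,\theta^3,\theta^6)$ and $\bm b=[1,\theta,\theta^2]^\top$. Damping by a filtered position signal is classical \cite{BN}. Here one scalar filter has to serve all three directions. The operating points are $\hat{\bm v}_i=\bm v$ and, in \eqref{eq:law3}, $\chi_i=0$.

\subsection{Stability analysis and minimality}
\begin{Theorem}\label{thm:kappa}
The protocols \eqref{eq:law2} and \eqref{eq:law3} are exponentially stable on every formation with condition number at most $\kappa$. For $d=3$, no protocol of order one is exponentially stable on any star. Consequently $m_\kappa=d-1$ for every $\kappa\in[1,\infty)$.
\end{Theorem}
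\begin{proof}
We work with the linearizations, in which $\bm r=-\bm L\bm\delta$.

\emph{Sufficiency for $d=2$.} Let $\bm h=\bm v/\abs{\bm v}$, $\bm M=\bm M(\bm h)$ and $\bm w_i=\hat{\bm v}_i-\bm v$. Then $\dot{\bm\delta}_i=\bm w_i+\bm h\bm h^\top\bm r_i$ and $\dot{\bm w}_i=\bm M\bm r_i$. The function
\begin{equation}\label{eq:V0}
V_0=\tfrac12\bm\delta^\top\bm L\bm\delta+\tfrac12\textstyle\sum_i\bm w_i^\top\bm M^{-1}\bm w_i
\end{equation}
has $\dot V_0=-\sum_i(\bm h^\top\bm r_i)^2$. If $\dot V_0\equiv0$, then $\bm r=\bm\alpha(t)\otimes\bm h^\perp$ for some $\bm\alpha(t)\in\R^{n_f}$, and $\ddot{\bm\delta}=\bm\alpha\otimes(\bm h+\theta\bm h^\perp)$. Thus
\begin{align*}
0=-(\bm\alpha\otimes\bm h)^\top\ddot{\bm r}
&=(\bm\alpha\otimes\bm h)^\top\bm L\big(\bm\alpha\otimes(\bm h+\theta\bm h^\perp)\big)\\
&\ge\big(\lambda_{\min}(\bm L)-\theta\lambda_{\max}(\bm L)\big)\abs{\bm\alpha}^2.
\end{align*}
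So $\bm\alpha\equiv\bm 0$, which gives $\bm\delta\equiv\bm w\equiv\bm 0$. By LaSalle's principle the linearization is Hurwitz.

\emph{Sufficiency for $d=3$.} Let $\bm w_i=\hat{\bm v}_i-\bm v-\bm b\chi_i$. Then $\dot{\bm\delta}_i=\bm w_i+\bm b\chi_i$ and $\dot{\bm w}_i=\bm M\bm r_i$. With $V_0$ as in \eqref{eq:V0}, the function $V_0+\frac12\sum_i\chi_i^2$ has derivative $-\sum_i\chi_i^2$.

If $\bm J$ is not Hurwitz, it therefore has an eigenvalue $s$ on the imaginary axis, with an eigenvector in which all $\chi_i=0$. This eigenvector satisfies $\bm w=s\bm\delta$, $\bm b^\top\bm r_i=0$ and $s^2\bm\delta=(\bm I\otimes\bm M)\bm r$. Hence $\bm r\ne\bm 0$ and $s\ne0$. Let $\bar{\bm L}=\bm L/\lambda_{\min}(\bm L)$, whose spectrum lies in $[1,\kappa]$. For some $\tau>0$ we have
\[
\bar{\bm L}^{-1}\bm r=\tau(\bm I\otimes\bm M)\bm r,\qquad \bm b^\top\bm r_i=0.
\]
These equations are real, so we may take $\bm r$ real with $\abs{\bm r}=1$.

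Let $\bm r^{k}\in\R^{n_f}$ collect the $k$-th coordinates of the $\bm r_i$, and let $\tau_k=\tau\theta^{3(k-1)}$ for $k=1,2,3$. From $\abs{\bar{\bm L}^{-1}\bm r}\le1$ and $\bm r^\top\bar{\bm L}^{-1}\bm r\ge1/\kappa$ we get
\[
\tau_k\abs{\bm r^k}\le1,\qquad \textstyle\sum_k\tau_k\abs{\bm r^k}^2\ge6\theta.
\]
Choose $l$ with $\tau_l\abs{\bm r^l}^2\ge2\theta$. Then $\abs{\bm r^l}\ge2\theta$ and $\tau_l\ge2\theta$. For $k<l$ it follows that $\abs{\bm r^k}\le1/\tau_k\le\frac12\theta^{3(l-k)-1}$, while for $k>l$ we have $\abs{\bm r^k}\le1$. The conditions $\bm b^\top\bm r_i=0$ read $\bm r^l=-\sum_{k\ne l}\theta^{k-l}\bm r^k$. Therefore
\[
2\theta\le\abs{\bm r^l}\le\tfrac12(\theta+\theta^3)+\theta+\theta^2<2\theta,
\]
where the last step uses $\theta\le1/6$. This is a contradiction.

\emph{Necessity.} For $d=2$, see Remark~\ref{rem:zero}. For $d=3$, suppose that an order-one protocol is exponentially stable on a star. Parametrize the unit velocities by $\bm h=\bm h^*$ as in Theorem~\ref{thm:main}. By Lemma~\ref{lm:form}, $\bm h\mapsto\bm P_{\bm h}\bm K(\bm h)\bm h$ is a continuous tangent field on $\Sp^2$. At one of its zeros, Lemma~\ref{lm:undamped} gives a contradiction. Finally, the star with the follower at the origin and leaders at the three coordinate unit vectors has $\bm L=2\bm I$, so its condition number is one.
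\end{proof}

\begin{Remark}
The necessity argument does not use the form of the measurements. On a fixed star in $\R^3$, one state is insufficient even for a smooth law that is designed for that star and measures the displacements, provided its operating point is continuous in $\bm v$.
\end{Remark}

\section{Asymptotic Tracking with One State}\label{sec:one}
Modes that are undamped in the linearization can still be damped by nonlinear terms. This section shows that one state can achieve this on all formations at once.

\subsection{Proposed control protocol}
Let $H:\R^d\to\R$ be smooth with
\begin{equation}\label{eq:convex}
\abs{\nabla^2H-\bm I}<1/2\quad\text{everywhere}.
\end{equation}
Then $\nabla H$ is a diffeomorphism of $\R^d$. With $\hat{\bm v}_i=e^{\sigma_i}\bm h_i$ and $\bm\pi_i=(\nabla H)^{-1}(\hat{\bm v}_i)$, we propose
\begin{equation}\label{eq:law1}
u_i=\abs{\hat{\bm v}_i}(1+\hat{\bm v}_i^\top\bm r_i),\qquad
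\dot{\hat{\bm v}}_i=\nabla^2H(\bm\pi_i)\bm r_i.
\end{equation}
By \eqref{eq:polar}, this is a protocol of order one with operating point $\hat{\bm v}_i=\bm v$. The closed loop is
\begin{equation}\label{eq:loop}
\dot{\bm\delta}_i=\hat{\bm v}_i-\bm v+\hat{\bm v}_i\hat{\bm v}_i^\top\bm r_i,\qquad \dot{\bm\pi}_i=\bm r_i.
\end{equation}
In the variables $(\bm\delta,\bm\pi)$ it extends smoothly across $\hat{\bm v}_i=\bm 0$, and is defined wherever no neighbors coincide.

We choose $H$ by a transversality argument of the kind used for generic observability \cite{Aeyels}. It relies on the multijet transversality theorem \cite[Ch.~II, Thm.~4.13]{GG}. Let $\mc J$ be the manifold of $\bar k$-jets of real functions at $s$ distinct points of $\R^d$, and let $W\subset\mc J$ be a submanifold. The theorem states that the multijet map of $H$ is transverse to $W$ for a residual set of $H$ in the Whitney $C^\infty$ topology, which is a Baire topology. If $\operatorname{codim}W>sd$, transversality means that the multijet map misses $W$.

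\begin{Lemma}\label{lm:generic}
There is a smooth $H$ satisfying \eqref{eq:convex} with the following property. For every formation and every $\bm v$, if a solution of \eqref{eq:loop} has $\hat{\bm v}_j^\top\bm r_j\equiv0$ for all followers $j$ on an open interval, then $\bm r\equiv\bm 0$ on that interval.
\end{Lemma}
\begin{proof}
Such a solution satisfies
\begin{equation}\label{eq:ham}
\dot{\bm\delta}_j=\nabla H(\bm\pi_j)-\bm v,\qquad \dot{\bm\pi}_j=\bm r_j,
\end{equation}
and each $H(\bm\pi_j)$ is constant along it. Fix the graph with its leaders, a follower $i$, and a partition of the followers into $s$ classes. We exclude the possibility that, at some instant, $\bm r_i\ne\bm 0$ and the $\bm\pi_j$ coincide exactly according to this partition.

By induction from \eqref{eq:ham}, the $k$-th time derivative of $\bm\delta$ involves derivatives of $H$ of order at most $k$. That of $\bm\pi$ involves derivatives of order at most $k-1$. Hence
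\begin{equation}\label{eq:Fk}
F_k:=\frac{d^k}{dt^k}H(\bm\pi_i)=D^kH(\bm\pi_i)[\bm r_i,\dots,\bm r_i]+R_k,
\end{equation}
where $R_k$ involves only derivatives of $H$ of order less than $k$ at the points $\bm\pi_j$.

The parameters $(\bm p^*,\bm\delta,\bm v)$ with distinct target points, no coinciding neighbors and $\bm r_i\ne\bm 0$ form a semialgebraic set $\Lambda$ of dimension at most $D=2nd+d$. Put $\bar k=D+nd+1$. Then $F_1,\dots,F_{\bar k}$ are semialgebraic functions on $\Lambda\times\mc J$, and are polynomial in the jets. For each fixed parameter, their differentials are linearly independent, by the triangular form \eqref{eq:Fk} and $\bm r_i\ne\bm 0$. Their common zero set in $\Lambda\times\mc J$ therefore has dimension at most $D+\dim\mc J-\bar k$.

A projection of a semialgebraic set is semialgebraic, has no larger dimension, and is a finite union of submanifolds \cite[Ch.~2]{BCR}. The projection of the zero set to $\mc J$ is thus a finite union of submanifolds of codimension at least $nd+1>sd$. A residual set of functions $H$ misses all of them.

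There are only countably many choices of graph, follower and partition. Condition \eqref{eq:convex} defines a nonempty open set in the Whitney topology, so it meets the intersection of these residual sets.
\end{proof}

\subsection{Stability analysis}
\begin{Theorem}\label{thm:one}
With $H$ from Lemma~\ref{lm:generic}, the protocol \eqref{eq:law1} is asymptotically stable on every formation. Consequently $m_{\rm as}=1$. Moreover, for each formation and each $\bm v\ne\bm 0$, the following holds for almost every initial state. If the distances between neighbors stay bounded away from zero, then the solution exists for all $t\geq0$, and $\bm\delta\to\bm 0$ and $\hat{\bm v}_i\to\bm v$.
\end{Theorem}
\begin{proof}
We use the bearing potential of \cite{ZLD},
\[
\Phi(\bm\delta)=\sum_{\{i,j\}\in\mc E}\big(\abs{\bm z_{ij}}-\bm z_{ij}^\top\bm g_{ij}^*\big).
\]
It is convex and nonnegative, and $\nabla\Phi=-\bm r$ where no neighbors coincide. If $\Phi=0$, then $\bm\delta^\top\bm L\bm\delta=0$, so its only minimizer is $\bm\delta=\bm 0$. By convexity its sublevel sets are compact, and $\bm r=\bm 0$ implies $\bm\delta=\bm 0$.

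Let $\bm\pi^*=(\nabla H)^{-1}(\bm v)$ and
\[
V=\Phi+\sum_i\big[H(\bm\pi_i)-H(\bm\pi^*)-\bm v^\top(\bm\pi_i-\bm\pi^*)\big].
\]
By \eqref{eq:convex}, $V$ is proper and positive definite about the equilibrium. Along \eqref{eq:loop},
\[
\dot V=\sum_i\big[-\bm r_i^\top\dot{\bm\delta}_i+(\hat{\bm v}_i-\bm v)^\top\bm r_i\big]=-\sum_i(\hat{\bm v}_i^\top\bm r_i)^2.
\]
A solution of \eqref{eq:loop} whose neighbor distances are bounded away from zero thus stays in a compact subset of the domain, and exists for all $t\geq0$. Its limit set is invariant and lies in $\{\dot V=0\}$. By Lemma~\ref{lm:generic}, $\bm r=\bm 0$ on this set. Hence $\bm\delta=\bm 0$ there, and $\dot{\bm\delta}=\bm 0$ gives $\hat{\bm v}_i=\bm v$.

Sufficiently small sublevel sets of $V$ are forward invariant and contain no state with coinciding agents or with some $\hat{\bm v}_i=\bm 0$. This proves asymptotic stability, and Remark~\ref{rem:zero} gives $m_{\rm as}=1$.

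Finally, the closed loop under \eqref{eq:law1} agrees with \eqref{eq:loop} unless some $\hat{\bm v}_i$ reaches zero. Each set $\{\hat{\bm v}_i=\bm 0\}$ has codimension $d\ge2$. The states whose orbits meet it form a smooth image of a manifold of lower dimension than the state space, so they have measure zero.
\end{proof}

\section{Example}\label{sec:ex}
Consider the star in $\R^3$ with $\bm L=2\bm I$ from Theorem~\ref{thm:kappa}, and put $\varrho=k_2\abs{\bm v}$. The linearization in Lemma~\ref{lm:TK} has the characteristic polynomial
\[
(s^2+2k_1s+2)\big(s^3+(1+\varrho)s^2+2\varrho s+2\varrho\big)^2,
\]
which is Hurwitz. Under \eqref{eq:TK} the lateral part of $\bm\xi_i$ tends to zero, so one might try to delete it. This gives the order-one law $u_i=\xi_i+k_1\bm h_i^\top\bm r_i$, $\dot\xi_i=\bm h_i^\top\bm r_i$, $\dot{\bm h}_i=k_2\bm P_{\bm h_i}\bm r_i$. At $\bm h_i=\bm v/\abs{\bm v}$ its characteristic polynomial is
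\[
(s^2+2k_1s+2)(s^2+2\varrho)^2.
\]
The deleted states held no information in steady state, but they provided all the linear damping of the lateral motion. By Theorem~\ref{thm:kappa}, no protocol of order one restores exponential stability for all directions of travel, whereas \eqref{eq:law3} does so with two states. By Theorem~\ref{thm:main}, every protocol of order two loses it on some formation.

\section{Conclusion}\label{sec:con}
Among smooth time-invariant bearing-only protocols with continuous operating points, the $d$ auxiliary states of \cite{TK} are exactly what local exponential tracking on all infinitesimally bearing rigid formations requires. A known conditioning bound lowers the minimal order to $d-1$, and asymptotic stability needs only one state. Our lower bounds do not cover time-varying or switching laws. It also remains open whether displacement measurements allow order $d-1$ with exponential stability on all formations, and whether the function in Lemma~\ref{lm:generic} can be given in closed form.

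\end{document}
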